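\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\HS}{HS}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{An Exact Ergodicity Criterion for Regular Time Series\\
Linked by a Covariate-Driven Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate time series are often modelled by giving each component its own
dynamics and joining the one-step conditional distributions with a copula. We
determine when stability of the components guarantees stability of the joint
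model. The components may have any distribution and any memory, provided that
they are stationary and regular, that is, tail-trivial given a stationary
ergodic exogenous covariate. The copula may vary with that covariate. We attach
to each copula a number, its gap, which in two dimensions is one minus the
squared maximal correlation. If the gap is bounded away from zero, then in every
dimension the joint model has exactly one solution, and it is stationary and
ergodic. If it is not, and the covariate is absent or has a non-atomic past,
then some regular components have a non-ergodic joint solution. In the latter
case they can be taken conditionally Poisson. In particular, a Frank copula
driven by such a covariate preserves ergodicity for all regular components if
and only if its parameter is bounded.
\end{abstract}

\section{Introduction}

Univariate time series models are plentiful, and copulas offer a simple way of
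assembling them. Each series keeps its own conditional distribution, and a
copula joins these distributions at every time point. Patton (2006) used this
construction for exchange rates, Hafner and Manner (2012) let the copula
parameter follow a latent autoregression, and Zhao et al.\ (2022) linked Markov
components built from vines. For counts, Halliday and Boshnakov (2018) used
Frank's copula to link the Poisson autoregressions with exogenous covariates
(PoARX) of Agosto et al.\ (2016). They proposed other copulas, other marginal
distributions and time-varying copulas as further work.

Inference for such models rests on stationarity and ergodicity of the joint
process. These properties are usually obtained from the form of the recursion.
Fokianos et al.\ (2020) treat linear and log-linear count autoregressions, and
Debaly and Truquet (2023) allow any copula when the recursion contracts on
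average. The solution is then a function of its innovations. Many stable
univariate models are not contractions, however (Doukhan and Neumann, 2019;
Doukhan et al., 2023). Even a uniformly ergodic autoregression need not be a
function of its innovations (Doukhan and Truquet, 2026).

The appendix of Halliday and Boshnakov (2018) suggests a more attractive route.
It argues, by induction on the dimension, that the joint process forgets its past
because each component does. A principle of this kind would reduce the stability
theory of all these models to the univariate case. The argument given there uses
no special property of the copula, and we shall see that in this generality the
principle is false.

Our aim is to find exactly when it is true. We assume only that each component
forgets its remote past, given the covariates. There is no Markov, contraction,
irreducibility, continuity or moment condition, and the copula may change with
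the covariates. The answer depends on one number computed from the copula, which
we call its gap. The principle holds if the gap stays away from zero
(Theorem~\ref{T:suff}). For covariates that are absent or have a non-atomic
past, it fails otherwise (Theorem~\ref{T:nec}). The obstruction is quantitative.
It can occur when the copula at every time is a Frank copula, with a smooth
positive density. It can also occur in three dimensions when every pair of
components is well behaved.

The proofs draw on several other fields. We use the spectral measure of a
functional of a noise, following Tsirelson (2004), and for two components our
argument is close to his treatment of stability and sensitivity. The extraction
of finite-dimensional pieces from Hilbert--Schmidt operators follows Furstenberg
(1977). Our counterexamples start from Tsirelson's equation on the circle, as
analysed by Yor (1992). The gap is a quantitative form of the absence of Abelian
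embeddings, a condition introduced for finite alphabets by Bhangale et al.\ (2022)
to extend work of Mossel (2010). Bhangale et al.\ (2024) showed that this
condition makes multiple correlations of high-degree functions small. Their
constants depend on the smallest atom, so their theorem does not apply to
general copulas. We do borrow their device of removing one component by taking a
conditionally independent copy. We also use the product test of Harrow and
Montanaro (2013), in the form proved by Soleimanifar and Wright (2022).

Section~\ref{S:model} defines the model and states the main results.
Section~\ref{S:app} applies them to the usual copula families and to count
series, and Section~\ref{S:conc} concludes. The proofs are in the appendices.

\section{The copula-linked model}\label{S:model}

We describe the univariate components, then the gap of a copula, and then the
joint model. Throughout, $K\ge2$ is the number of components and $\T$ is the unit
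circle. For a random element $\xi$ of a complex Hilbert space we write
$\Var\xi=\E\|\xi-\E\xi\|^2$ and $\sd\xi=(\Var\xi)^{1/2}$. For a sequence $(Y_t)$
we write $Y_{<t}=(Y_s)_{s<t}$, and similarly for other ranges of indices.

\subsection{The univariate components}

Let $x=(x_t)_{t\in\Z}$ be a covariate process with values in a Polish space. It
may contain latent variables. A constant $x$ corresponds to a model without
covariates.

A \emph{component} is a stationary law $P^j$ for a pair $(x,Y^j)$, where
$Y^j=(Y^j_t)_{t\in\Z}$ is real-valued. Put
\[
F^j_t(y)=\Pr(Y^j_t\le y\mid x,\,Y^j_{<t}).
\]
We fix a version that is one measurable function of the covariates and the past,
as seen from time $t$. Conditioning on the whole path $x$ expresses strict
exogeneity. In the PoARX model, $F^j_t$ is the Poisson distribution function with
mean
\begin{equation}\label{E:poarx}
\lambda^j_t=\omega^j+\sum_{l=1}^p\alpha^j_lY^j_{t-l}
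 +\sum_{l=1}^q\beta^j_l\lambda^j_{t-l}+\eta^j\cdot x_{t-1}.
\end{equation}

\begin{definition}[Regularity]
A scalar or vector process $Y$ is regular if
$\bigcap_t\sigma(x,Y_{\le t})=\sigma(x)$ up to null sets.
\end{definition}

Equivalently, $\E(f\mid x,Y_{\le t})\to\E(f\mid x)$ as $t\to-\infty$ for every
bounded function $f$ of $(x,Y)$. No rate is required. By Kolmogorov's zero--one
law, a series is regular if $Y_t$ is a function of $x$ and of the present and
past of an i.i.d.\ noise independent of $x$. Every strongly mixing series
independent of $x$ is also regular.

\subsection{Copulas}

We identify a copula $C$ with the corresponding probability measure on $[0,1]^K$.

\begin{definition}[Gap]
Let $U=(U^1,\dots,U^K)$ have law $C$. The gap of $C$ is
\begin{equation}\label{E:gap}
\gamma(C)=\inf\frac{\Var\prod_{j=1}^K\phi^j(U^j)}{\max_j\Var\phi^j(U^j)},
\end{equation}
where the infimum is over Borel functions $\phi^j:[0,1]\to\T$ for which the
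denominator is positive.
\end{definition}

The gap is small when phases computed separately from the coordinates nearly
cancel. Let $r(\cdot,\cdot)$ denote maximal correlation, and let $U^{-j}$ be $U$
without its $j$th coordinate.

\begin{lemma}\label{L:corr}
We have
\[
1-\max_j r(U^j,U^{-j})^2\ \le\ \gamma(C)\ \le\ 1-\max_{i\ne j}r(U^i,U^j)^2 .
\]
In particular, $\gamma(C)=1-r(U^1,U^2)^2$ when $K=2$.
\end{lemma}

\begin{proof}
The numerator in \eqref{E:gap} is at least $\E\Var(\phi^j(U^j)\mid U^{-j})$,
which gives the lower bound. For the upper bound, take a bounded real $f(U^j)$
and put $g(U^i)=\E(f\mid U^i)$. Use $\phi^j=e^{\mathrm i\epsilon f}$,
$\phi^i=e^{-\mathrm i\epsilon g}$ and $\phi^l=1$ otherwise. Letting
$\epsilon\to0$ gives $\gamma(C)\Var f\le\Var(f-g)=\Var f-\Var g$.
\end{proof}

Maximal correlation does not increase when independent copies are collected into
blocks (Witsenhausen, 1975). The gap has a similar property in every dimension.
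This is why a single copula, rather than all its tensor powers, appears in our
criterion.

\begin{lemma}\label{L:block}
Let $V_1,\dots,V_n$ be independent, each distributed as a copula with gap at
least $\gamma>0$. For $j=1,\dots,K$ let $\phi^j$ be a $\T$-valued function of
$(V^j_1,\dots,V^j_n)$. Then
\[
\Var\prod_j\phi^j\ \ge\ \kappa\,\max_j\Var\phi^j,\qquad
\kappa=\Big(\frac{\gamma^2}{24(K+2)^2}\Big)^{K-1}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{A:block}.
\end{proof}

\subsection{The multivariate model}

Let $C_t=C(x_{t-1},x_{t-2},\dots)$, where $C$ is a measurable map into the
$K$-dimensional copulas. A fixed copula is a special case.

\begin{definition}[Solution]
Given components $P^1,\dots,P^K$, a solution is a law for $(x,Y)$, where
$Y_t=(Y^1_t,\dots,Y^K_t)$, under which each $(x,Y^j)$ has law $P^j$ and
\begin{equation}\label{E:model}
\Pr(Y^1_t\le y^1,\dots,Y^K_t\le y^K\mid x,\,Y_{<t})
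=C_t\big(F^1_t(y^1),\dots,F^K_t(y^K)\big),\qquad t\in\Z .
\end{equation}
\end{definition}

A solution is not required to be stationary. Mixtures of solutions are solutions.
As in the multivariate PoARX model, each conditional margin depends only on its
own past and on the covariates.

\subsection{Properties of the multivariate model}

\paragraph{Assumption 1 (Covariates)} The process $x$ is stationary and ergodic.

\paragraph{Assumption 2 (Components)} Each $Y^j$ is regular under $P^j$.

\paragraph{Assumption 3 (Gap)} The number
$\gamma_*=\operatorname{ess\,inf}\gamma(C_0)$ is positive.

\begin{theorem}\label{T:suff}
Under Assumptions 1--3 the following hold.
\begin{enumerate}
\item[(a)] There is exactly one solution.
\item[(b)] Under it, $Y$ is regular and $(x,Y)$ is stationary and ergodic. If $x$
is mixing in the sense of ergodic theory, so is $(x,Y)$.
\item[(c)] Give $(x,Y_{\le0})$ any law under which each $(x,Y^j_{\le0})$ is
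distributed as under $P^j$, and generate $Y_1,Y_2,\dots$ from \eqref{E:model}.
Then the law of $(x_{n+t},Y_{n+t})_{t\in\Z}$ converges weakly to the solution as
$n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{A:forms} and~\ref{A:suff}.
\end{proof}

\begin{theorem}\label{T:nec}
Suppose that Assumption 1 holds and $\gamma_*=0$. In each of the following cases
there are regular components that admit two different stationary solutions, and
hence a stationary solution that is not ergodic.
\begin{enumerate}
\item[(a)] The law of $x_{<0}$ has no atoms. Here each $F^j_t$ can be taken
Poisson, with a mean that is a function of $(x_{<t},Y^j_{<t})$.
\item[(b)] There are no covariates. Here the components can be taken to be
real-valued Markov chains.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{A:nec}.
\end{proof}

Together the two theorems give the criterion.

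\begin{corollary}\label{C:iff}
Let $x$ be stationary and ergodic, and either constant or such that $x_{<0}$ has
no atoms. The following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma_*>0$;
\item[(ii)] for all regular components, the solution is unique;
\item[(iii)] for all regular components, every stationary solution is ergodic.
\end{enumerate}
\end{corollary}

Regularity cannot be dropped from Theorem~\ref{T:suff}. Link two copies of a
non-regular component by the independence copula. They can be drawn independently
given $x$, or independently given a common realisation of the tail
$\sigma$-field. These are different solutions.

Nor can the copula be allowed to depend freely on past observations. Bramson and
Kalikow (1993) constructed a kernel for a $\pm1$-valued sequence $W$, with
transition probabilities in $[\epsilon,1-\epsilon]$, that has two stationary
laws. Let $Y^1$ consist of i.i.d.\ fair signs independent of $W$, and put
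$Y^2_t=Y^1_tW_t$. Both components are i.i.d. They are joined by a past-dependent
copula with density at least $2\epsilon$, and so with gap at least $2\epsilon$ by
Proposition~\ref{P:fam}(a) below. Yet the joint law is not determined.

\section{Applications}\label{S:app}

\subsection{Copula families}

\begin{proposition}\label{P:fam}
\begin{enumerate}
\item[(a)] If $C$ dominates $\epsilon$ times Lebesgue measure, then
$\gamma(C)\ge\epsilon$.
\item[(b)] Frank's copula with parameter $\rho$ has gap at least $e^{-K|\rho|}$.
Its gap tends to $0$ as $|\rho|\to\infty$.
\item[(c)] The Gaussian copula with correlation matrix $R$ has gap
$1/\max_j(R^{-1})_{jj}$ if $R$ is invertible, and gap $0$ otherwise.
\item[(d)] Student copulas with invertible correlation matrix, and Clayton
copulas with positive parameter, have positive gap.
\item[(e)] If a bivariate margin of $C$ has a tail dependence coefficient equal
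to one, then $\gamma(C)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{A:fam}.
\end{proof}

Thus Assumption 3 holds for a time-varying Frank copula exactly when its
parameter is essentially bounded. For a time-varying Gaussian copula it holds
exactly when the smallest eigenvalue of the correlation matrix is essentially
bounded away from zero. It fails when a correlation is modelled as the hyperbolic
tangent of a latent Gaussian autoregression. It is restored, in two dimensions,
by multiplying that correlation by any constant in $(0,1)$.

The criterion cannot be checked on pairs. The trivariate Gaussian copula with all
correlations equal to $-1/2$ has gap zero, although each bivariate margin has gap
$3/4$. A positive density is not enough either, even for a fixed copula. The
bivariate Archimedean copula with generator $e^{1/u}-e$ has a positive density on
the open square, but $C(s,s)/s\to1$ as $s\to0$, so part (e) applies.

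\subsection{Count time series}

A fixed Frank copula always satisfies Assumption 3. So for the copula chosen by
Halliday and Boshnakov (2018), with strictly exogenous ergodic covariates,
marginal regularity does imply joint ergodicity. For the linear recursion
\eqref{E:poarx} this conclusion is also available by contraction.
Theorem~\ref{T:suff} gives it for any regular components, including threshold
models, models with long memory and mixtures of count and continuous series. For
the renewal count margins which those authors propose, only a univariate problem
remains: to construct a regular stationary version of each component.

By part (b) of the theorem, sample averages of integrable functions of the joint
process converge almost surely. This applies, for example, to an integrable
copula log-likelihood. By part (c), a simulation may be started from independent
stationary runs of the components.

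On the other hand, let the Frank parameter be an unbounded function of an i.i.d.\
covariate. Theorem~\ref{T:nec}(a) then gives regular nonlinear Poisson
autoregressions with a non-ergodic joint solution. A particular model may of
course be ergodic when $\gamma_*=0$, but a proof must then use more than the
regularity of its components.

\section{Conclusion}\label{S:conc}

We have shown that regular components, linked by a copula driven by ergodic
exogenous covariates, form a unique ergodic process whenever the gap is bounded
away from zero. For covariates that are absent or have a non-atomic past, no
weaker condition on the copula works for all regular components.

Several questions remain. Our proof gives no rate of convergence, and it would be
useful to know which marginal mixing rates pass to the joint process. We have not
treated feedback from one component to the conditional margin of another. Copulas
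driven by past observations need further assumptions, as the example after
Corollary~\ref{C:iff} shows.

\section{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Agosto, A., Cavaliere, G., Kristensen, D. and Rahbek, A. (2016). Modeling
corporate defaults: Poisson autoregressions with exogenous covariates (PARX).
\emph{J. Empirical Finance} 38, 640--663.
\item Bhangale, A., Khot, S. and Minzer, D. (2022). On approximability of
satisfiable $k$-CSPs: I. \emph{Proceedings of STOC 2022}.
\item Bhangale, A., Khot, S., Liu, Y. P. and Minzer, D. (2024). On
approximability of satisfiable $k$-CSPs: VII. arXiv:2411.15136.
\item Bramson, M. and Kalikow, S. (1993). Nonuniqueness in $g$-functions.
\emph{Israel J. Math.} 84, 153--160.
\item Debaly, Z. M. and Truquet, L. (2023). Multivariate time series models for
mixed data. \emph{Bernoulli} 29. arXiv:2104.01067.
\item Doukhan, P. and Neumann, M. H. (2019). Absolute regularity of
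semi-contractive GARCH-type processes. \emph{J. Appl. Probab.} 56, 91--115.
\item Doukhan, P., Neumann, M. H. and Truquet, L. (2023). Stationarity and
ergodic properties for some observation-driven models in random environments.
\emph{Ann. Appl. Probab.} 33. arXiv:2007.07623.
\item Doukhan, P. and Truquet, L. (2026). Functional dependence and synchronous
coupling in ergodic autoregressions. arXiv:2607.08567.
\item Fokianos, K., St{\o}ve, B., Tj{\o}stheim, D. and Doukhan, P. (2020).
Multivariate count autoregression. \emph{Bernoulli} 26, 471--499.
\item Furstenberg, H. (1977). Ergodic behavior of diagonal measures and a theorem
of Szemer\'edi on arithmetic progressions. \emph{J. Analyse Math.} 31, 204--256.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als
Variations- und Eigenwertproblem und sein Zusammenhang mit der
Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.
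\item Hafner, C. M. and Manner, H. (2012). Dynamic stochastic copula models:
estimation, inference and applications. \emph{J. Appl. Econometrics} 27,
269--295.
\item Halliday, J. and Boshnakov, G. N. (2018). PoARX modelling for multivariate
count time series. arXiv:1806.04892.
\item Harrow, A. W. and Montanaro, A. (2013). Testing product states, quantum
Merlin--Arthur games and tensor optimization. \emph{J. ACM} 60, article 3.
\item Mossel, E. (2010). Gaussian bounds for noise correlation of functions.
\emph{Geom. Funct. Anal.} 19, 1713--1756.
\item Patton, A. J. (2006). Modelling asymmetric exchange rate dependence.
\emph{Internat. Econom. Rev.} 47, 527--556.
\item Soleimanifar, M. and Wright, J. (2022). Testing matrix product states.
\emph{Proceedings of SODA 2022}. arXiv:2201.01824.
\item Tsirelson, B. (2004). Nonclassical stochastic flows and continuous
products. \emph{Probab. Surveys} 1, 173--298.
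\item Witsenhausen, H. S. (1975). On sequences of pairs of dependent random
variables. \emph{SIAM J. Appl. Math.} 28, 100--113.
\item Yor, M. (1992). Tsirel'son's equation in discrete time. \emph{Probab.
Theory Related Fields} 91, 135--152.
\item Zhao, Z., Shi, P. and Zhang, Z. (2022). Modeling multivariate time series
with copula-linked univariate D-vines. \emph{J. Bus. Econom. Statist.} 40.
arXiv:1805.03336.
\end{list}

\appendix

\section{Proof of Lemma \ref{L:block}}\label{A:block}

We need two tools. Fix $i\ne j$, and let $E_k$ denote integration over $V^j_k$.
Let $T_k$ be conditional expectation given $V^i_k$, acting on functions of
$V^j_k$. By Lemma~\ref{L:corr}, $0\le T_k^*T_k\le I-\gamma(I-E_k)$. Taking tensor
products, we obtain for any finite $S$ and any square-integrable Hilbert-valued
function $g$ of $V^j_S$
\begin{equation}\label{E:tensor}
\E\big\|\E(g\mid V^i_S)\big\|^2
\le\Big\langle g,\prod_{k\in S}\big(I-\gamma(I-E_k)\big)g\Big\rangle
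\le \E\|g\|^2-\gamma\Var g .
\end{equation}

The second tool is the product test. Let $\psi$ be a unit vector in a tensor
product of $n$ Hilbert spaces. For $S\subset\{1,\dots,n\}$, its \emph{reduced
operator} $\varrho_S$ is the partial trace of $\psi\psi^*$ over the factors
outside $S$. Put $p=2^{-n}\sum_S\tr\varrho_S^2$, which is the acceptance
probability of the test. Let $w$ be the supremum of $|\langle\psi,\chi\rangle|^2$
over unit product vectors $\chi$. Soleimanifar and Wright (2022, Theorem 15)
prove $p\le w^2/3+2/3$ for finite-dimensional factors, whatever their number and
dimensions. By continuity this holds for separable factors. Hence
\begin{equation}\label{E:test}
1-w\le3(1-p).
\end{equation}

Put $\kappa_m=(\gamma^2/(24(K+2)^2))^{m-1}$. We show by induction on $m=|J|$ that
$\Var\prod_{l\in J}\phi^l\ge\kappa_m\Var\phi^j$ for all
$j\in J\subset\{1,\dots,K\}$. This is trivial for $m=1$. Let $m\ge2$, write
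$\Phi=\prod_{l\in J}\phi^l$ and $\kappa'=\kappa_{m-1}$, and take any
$\delta>\Var\Phi$.

\paragraph{Each factor is close to a product.}
Fix $j\in J$, $i\in J\setminus\{j\}$ and $S\subset\{1,\dots,n\}$. Write $s=V_S$
and $t=V_{S^c}$. Let $s'$ be a conditionally independent copy of $s$ given $s^i$,
independent of $t$. The $i$th factor cancels in
\[
\Phi(s,t)\overline{\Phi(s',t)}
=\prod_{l\in J\setminus\{i\}}\phi^l(s,t)\overline{\phi^l(s',t)} .
\]
The mean square distance of this product from $1$ is
$2\E\Var(\Phi\mid s^i,t)<2\delta$. Apply the induction hypothesis in $t$, with
$s$ and $s'$ fixed. It gives
\begin{equation}\label{E:deriv}
\E\Var_t\big(\phi^j(s,t)\overline{\phi^j(s',t)}\big)<2\delta/\kappa'.
\end{equation}
Let $g(s^j)$ be the projection onto the unit vector $\phi^j(s,\cdot)$, regarded
as an element of the Hilbert--Schmidt class. The left side of \eqref{E:deriv} is
\[
1-\E\langle g(s^j),g(s'^j)\rangle=1-\E\|\E(g\mid s^i)\|^2 .
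\]
By \eqref{E:tensor} this is at least
$\gamma\Var g=\gamma(1-\tr\varrho_{S^c}^2)$, where $\varrho_{S^c}=\E g$ is the
reduced operator of $\phi^j\in L^2[0,1]^{\otimes n}$. Since $S$ was arbitrary,
\eqref{E:test} gives a product function $\psi^j=\prod_k\psi^j_k(V^j_k)$ with
$\|\phi^j-\psi^j\|_2^2\le6\delta/(\gamma\kappa')$.

Let $\chi^j_k$ be the phase of $\psi^j_k$, taken as $1$ at zeros, and put
$\chi^j=\prod_k\chi^j_k$. Since $|\phi^j|=1$, we have
$|\phi^j-\chi^j|\le2|\phi^j-\psi^j|$. Therefore
\[
\|\phi^j-\chi^j\|_2\le\epsilon:=\big(24\delta/(\gamma\kappa')\big)^{1/2}
\quad(j\in J),\qquad \sd\prod_{l\in J}\chi^l\le(K+1)\epsilon .
\]

\paragraph{Products.}
Put $a_k=\Var\chi^j_k$. A $\T$-valued variable $\xi$ has $\Var\xi=1-|\E\xi|^2$.
So independence and \eqref{E:gap} give
\[
\Var\prod_{l\in J}\chi^l\ge1-\prod_k(1-\gamma a_k)
\ge\gamma\Big(1-\prod_k(1-a_k)\Big)=\gamma\Var\chi^j .
\]
The second inequality holds because its left side is concave in $\gamma\in[0,1]$
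and vanishes at $0$. Thus
$\sd\phi^j\le\epsilon+(K+1)\epsilon/\sqrt\gamma\le(K+2)\epsilon/\sqrt\gamma$,
that is, $\Var\phi^j\le\delta/\kappa_m$. Let $\delta$ decrease to $\Var\Phi$.
\qed

\section{Invariant multilinear forms}\label{A:forms}

This appendix contains the main step in the proof of Theorem~\ref{T:suff}. Let
$V_1,V_2,\dots$ be independent, each distributed as a copula with gap at least
$\gamma>0$. They will be the innovations of the model, listed backwards in time.
Write $\mu$ for their joint law, $v=(v_n)$ for a realisation, and
$v^j=(v^j_n)_n$. Identities hold $\mu$-almost everywhere.

\subsection{Systems}

A \emph{system over $j$} is a separable complex Hilbert space $H$ with measurable
unitary operators $A_n(v^j)$, $n\ge0$, such that $A_0=I$ and $A_{n+1}A_n^{-1}$ is
a function of $v^j_{>n}$. The Hilbert--Schmidt class $\HS(H)$, with the maps
$B\mapsto A_nBA_n^{-1}$, is again a system over $j$. On a tensor product of
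systems we let $A_n$ act factor by factor.

A \emph{section} is an element $\xi$ of $L^2(\mu;H)$. It is \emph{invariant} if
$A_n\xi$ is a function of $v_{>n}$ for every $n$. It is \emph{$i$-invariant} if
$A_n\xi$ is a function of $(v^i,v_{>n})$ for every $n$. The same terms apply to
tensor products. The zero--one law has the following consequences.
\begin{itemize}
\item The pointwise inner product of two invariant sections is constant.
\item An invariant self-adjoint section of $\HS(H)$ has constant eigenvalues and
multiplicities. Its eigenprojections for non-zero eigenvalues are invariant and
have finite rank.
\item An invariant section of a system over $j$ is a function of $v^j$. Indeed,
it is a function of $(v^j,v_{>n})$ for every $n$, and the $V_n$ are independent
given $V^j$.
\end{itemize}
Take an orthonormal basis of the invariant sections of a system over $j$. Its
members are pointwise orthonormal. Let $\Pi(v^j)$ be the projection of $H$ onto
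the closed span of their values.

On sections that depend only on $v^j$, define
$D_kf=A_n^{-1}(I-E_k)A_nf$ for any $n\ge k$. The choice of $n$ does not matter,
because $A_nA_k^{-1}$ does not involve $v_k$. The $D_k$ are therefore commuting
orthogonal projections. Their joint spectral measure at $f$ is the measure
$\sigma_f$ on subsets $S$ of $\{1,2,\dots\}$ determined by
\[
\sigma_f\{S:S\cap[1,n]=L\}
=\Big\|\prod_{k\in L}D_k\prod_{k\le n,\ k\notin L}(I-D_k)f\Big\|^2 .
\]
Its total mass is $\|f\|^2$.

\begin{lemma}\label{L:infinite}
If $f$ depends only on $v^j$ and $\Pi f=0$, then $\sigma_f$ gives no mass to
finite sets.
\end{lemma}

\begin{proof}
The mass of $\{S\subset[1,l]\}$ is the squared norm of the projection of $f$ onto
$\bigcap_{k>l}\ker D_k$. So it suffices to show that $\Pi f'=f'$ for every $f'$
in that subspace. Expand $A_lf'=\sum_ae_a(v^j_{\le l})\,g_a(v^j_{>l})$ in a
scalar orthonormal basis $(e_a)$. For $n\ge l$, the function $A_nA_l^{-1}g_a$ is
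the $a$th coefficient of $A_nf'$, which does not involve $v_{l+1},\dots,v_n$. For
$n<l$, it is a function of $v_{>n}$ by the definition of a system. Hence each
$A_l^{-1}g_a$ is invariant, and $f'=\sum_ae_aA_l^{-1}g_a$ is fixed by $\Pi$.
\end{proof}

\begin{lemma}\label{L:pair}
Let $i\ne j$. Every $i$-invariant section $\xi$ of a system over $j$ satisfies
$\Pi\xi=\xi$.
\end{lemma}

\begin{proof}
Fix $w\in H$ and put $f=(I-\Pi)w$. Let $b$ be a function of $v_{\le m}$ with
$|b|\le1$. For $n>m$, both $b$ and $A_n\xi$ are functions of
$(v_{\le m},v^i,v_{>n})$. By Cauchy--Schwarz and \eqref{E:tensor},
\[
|\E\langle bf,\xi\rangle|^2
\le\|\xi\|^2\,\E\big\|\E(A_nf\mid V_{\le m},V^i,V_{>n})\big\|^2
\le\|\xi\|^2\int(1-\gamma)^{|S\cap(m,n]|}\,d\sigma_f(S).
\]
By Lemma~\ref{L:infinite} the right side tends to $0$ as $n\to\infty$. As $m$ and
$b$ are arbitrary, $\langle w,(I-\Pi)\xi\rangle=0$ almost everywhere. Let $w$ run
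through a countable dense set.
\end{proof}

\subsection{Forms}

Let $J\subset\{1,\dots,K\}$ be non-empty, and let $H_j$ be a system over $j$ for
each $j\in J$. Consider a measurable family $\Lambda_v$ of multilinear forms on
$\prod_{j\in J}H_j$. We call it \emph{bounded} if there is a constant $M$ with
the following property: for every $i\in J$ and $w\in H_i$, setting the $i$th
argument equal to $w$ gives a functional of norm at most $M\|w\|$ on the Hilbert
tensor product $\bigotimes_{l\ne i}H_l$. We call it \emph{invariant} if, for
every $n$, the form $(w_j)\mapsto\Lambda_v\big(((A^j_n)^{-1}w_j)_j\big)$ is a
function of $v_{>n}$. An invariant section $\xi$ of $\bigotimes_jH_j$ defines
such a form, namely $\langle\bigotimes_jw_j,\xi\rangle$.

\begin{proposition}\label{P:forms}
Every bounded invariant form satisfies
$\Lambda_v((w_j)_j)=\Lambda_v((\Pi_jw_j)_j)$.
\end{proposition}

\begin{proof}
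We use induction on $|J|$, for all systems at once. If $|J|=1$, the vector
representing $\Lambda_v$ is an invariant section, and the claim follows.

Let $|J|\ge2$. Fix $i\in J$ and $w\in H_i$. Let
$\xi_w(v)\in\bigotimes_{l\ne i}H_l$ represent $\Lambda_v$ with its $i$th argument
equal to $w$. This section is $i$-invariant, because $A^i_nw$ is a function of
$v^i$. For $|J|=2$, Lemma~\ref{L:pair}, applied with both choices of $i$,
completes the proof. Suppose from now on that $|J|\ge3$.

\emph{Step 1: reduction to finite rank.}
Call a non-zero invariant projection $Q$ of finite rank on $H_j$ \emph{minimal}
if no other non-zero invariant projection lies below it. For such $Q$ and any
invariant section $B$ of $\HS(H_j)$, the operator $QBQ$ is a multiple of $Q$. To
see this, consider the eigenprojections of its real and imaginary parts.

Take a maximal orthogonal family of minimal projections on $H_j$. It is
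countable, since $L^2(\mu;H_j)$ is separable. Let $P_j$ be its sum. Every
invariant section $B$ of $\HS(H_j)$ satisfies $(I-P_j)B=0$. Otherwise
$(I-P_j)BB^*(I-P_j)$ would have an invariant eigenprojection of finite rank
orthogonal to $P_j$, and this would contain a minimal projection.

Choose $i\ne j$ in $J$, and let $B_w$ be the reduced operator of $\xi_w$ on
$H_j$. It is a bounded $i$-invariant section of $\HS(H_j)$. By
Lemma~\ref{L:pair}, its values lie in the closed span of the values of invariant
sections. Hence $(I-P_j)B_w=0$, so $\xi_w$ is fixed by $P_j$ acting on the $j$th
factor. Thus $\Lambda$ is unchanged when $P_j$ is applied to its $j$th argument,
for every $j\in J$.

It follows that $\Lambda$ is an iterated sum of forms $\Lambda((Q_jw_j)_j)$, with
each $Q_j$ minimal. It suffices to prove that $Q_j\le\Pi_j$ for all $j$ whenever
such a form is non-zero. In that case the form is represented by an invariant
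section $\xi$ with values in the range of $\bigotimes_jQ_j$. We normalise $\xi$
to have pointwise norm one.

\emph{Step 2: all ranks are one.}
Let $d_j$ be the rank of $Q_j$, and choose $i$ with $d_i$ smallest. The reduced
operator $B$ of $\xi$ on $\bigotimes_{l\ne i}H_l$ has rank at most $d_i$. It is
an invariant section of $\bigotimes_{l\ne i}\HS(H_l)$. By the induction
hypothesis, its values lie in the closed span of tensor products of values of
invariant sections of the $\HS(H_l)$. Now $B$ is unchanged by multiplication on
both sides by $\bigotimes_{l\ne i}Q_l$. By minimality, it is therefore a non-zero
multiple of $\bigotimes_{l\ne i}Q_l$. Hence
\[
d_i\ge\prod_{l\ne i}d_l\ge d_i^2 .
\]
So $d_i=1$, and then $d_l=1$ for every $l$.

\emph{Step 3: rank one.}
Choose measurably a unit vector $e^j_n(v^j_{>n})$ in the range of
$A^j_nQ_j(A^j_n)^{-1}$. Then
\[
A^j_ne^j_0=\theta^j_n(v^j)\,e^j_n,\qquad \xi=h(v)\bigotimes_je^j_0,
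\]
where $\theta^j_n$ and $h$ take values in $\T$. Invariance of $\xi$ says that
$h\prod_j\theta^j_n$ is a function of $v_{>n}$.

Write $\Var_{m,n}$ for the variance in $V_{m+1},\dots,V_n$ with the other
variables fixed. Then $\Var_{m,n}\prod_j\theta^j_n=\Var_{m,n}h$, and
Lemma~\ref{L:block} gives
\[
\sigma_{e^j_0}\{S:S\cap(m,n]\ne\emptyset\}
=\E\Var_{m,n}\theta^j_n
\le\kappa^{-1}\E\Var_{m,n}h
\le\kappa^{-1}\E\big|h-\E(h\mid V_{\le m})\big|^2 .
\]
The right side does not depend on $n$, and it is less than one for large $m$. So
$\sigma_{e^j_0}$ gives positive mass to finite sets. By Lemma~\ref{L:infinite},
$\Pi_je^j_0\ne0$. Hence $Q_j\xi'\ne0$ for some invariant section $\xi'$ of $H_j$.
The section $Q_j\xi'$ is invariant, so it has constant norm and spans the range
of $Q_j$. This proves $Q_j\le\Pi_j$.
\end{proof}

\section{Proof of Theorem \ref{T:suff}}\label{A:suff}

\paragraph{Innovations.}
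Equation \eqref{E:model} says that the law of $Y_t$ given $(x,Y_{<t})$ is the
image of $C_t$ under $u\mapsto((F^j_t)^{-1}(u^j))_j$. Given a solution $(x,Y)$,
draw $U_t$ from $C_t$ conditioned on this image being $Y_t$, independently for
different $t$. Then
\begin{equation}\label{E:innov}
Y^j_t=(F^j_t)^{-1}(U^j_t),\qquad
U_t\text{ has law }C_t\text{ given }(x,Y_{<t},U_{<t}).
\end{equation}
For $s<t$, the vector $U^j_{(s,t]}$ is uniform and independent of
$(x,Y^j_{\le s},U^j_{\le s})$. Moreover, $Y^j_{\le t}$ is a fixed function of
$(x,Y^j_{\le s},U^j_{(s,t]})$. So the law $\bar P^j$ of $(x,Y^j,U^j)$ is
determined by $P^j$. The same construction applied to $Y^j$ alone shows that
$\bar P^j$ exists and is stationary.

If $f$ is a bounded function of $(x,Y^j_{\le s},U^j_{(s,t]})$ and $r\le s$, then
\[
\E(f\mid x,Y^j_{\le r},U^j_{\le r})=\E(f\mid x,Y^j_{\le r})
\longrightarrow\E(f\mid x)\qquad\text{a.s. as }r\to-\infty .
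\]
Apply this to the indicators of a countable generating algebra of such events. It
follows that, conditionally on almost every $x$, the process $(Y^j,U^j)$ has a
trivial tail at $-\infty$.

\paragraph{Existence.}
Given $x$, draw independent $U_t$ with laws $C_t$. Then draw the $Y^j$
independently from their conditional laws given $(x,U^j)$ under $\bar P^j$. Under
$\bar P^j$, the variables $U^j_{\ge t}$ are independent of
$(x,Y^j_{<t},U^j_{<t})$. So the conditional law of $Y_{<t}$ given $(x,U)$
involves only $(x,U_{<t})$. Hence \eqref{E:innov} holds, and we have a stationary
solution.

\paragraph{Uniqueness.}
Take any solution, adjoin innovations, and condition on $x$. Fix $N\in\Z$ and put
\[
V_n=U_{N+1-n}\quad(n\ge1),\qquad
Z^j_n=(Y^j_{\le N-n},U^j_{\le N-n})\quad(n\ge0).
\]
For almost every $x$ we are in the setting of Appendix~\ref{A:forms}, with
$\gamma=\gamma_*$. The vector $V_{\le n}$ is independent of $(Z^j_n)_j$, and
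$Z^j_n$ contains $V^j_{>n}$. Also $Z^j_0=\Psi^j_n(Z^j_n,V^j_{\le n})$, where
$\Psi^j_n$ is the injective Borel map that runs \eqref{E:innov} for $n$ steps.

Let $m^j_n(v^j_{>n})$ be the conditional law of $Z^j_n$ given $V^j_{>n}$. The map
$\Psi^j_n(\cdot,v^j_{\le n})$ carries it to $m^j_0(v^j)$. Composition with this
map is therefore a unitary operator
\[
A^j_n:\ L^2\big(m^j_0(v^j)\big)\longrightarrow L^2\big(m^j_n(v^j_{>n})\big).
\]
The common dimension of these spaces is a tail variable, so it is constant.
Applying Gram--Schmidt to the indicators of a countable generating algebra
identifies the $n$th space with a fixed space $H_j$, measurably in $v^j_{>n}$.
This makes $H_j$ a system over $j$. An invariant section depends only on $v^j$,
and so defines a square-integrable function of $Z^j_0$. Invariance makes it a
function of $Z^j_n$ for every $n$, so it is constant by tail triviality. Thus
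$\Pi_j$ is the projection onto the constants.

Let $M_v$ be the conditional law of $(Z^j_0)_j$ given $V=v$. Its $j$th margin is
$m^j_0(v^j)$. Indeed, for bounded $f$, the variable $\E(f(Z^j_0)\mid V_{\le n})$
is a function of $V^j_{\le n}$, and we may let $n\to\infty$. Also, $M_v$ is the
image under $(\Psi^j_n(\cdot,v^j_{\le n}))_j$ of the conditional law of
$(Z^j_n)_j$ given $V_{>n}=v_{>n}$.

We show by induction on $|J|$ that the coordinates in $J$ are independent under
$M_v$. Suppose this holds for all proper subsets of $J$, and put
\[
\Lambda_v\big((w_j)_{j\in J}\big)=\int\prod_{j\in J}w_j\,dM_v .
\]
For each $i\in J$, the induction hypothesis embeds $\bigotimes_{l\ne i}H_l$
isometrically in $L^2(M_v)$. So $\Lambda$ is well defined and bounded, by
Cauchy--Schwarz. It is invariant by the last description of $M_v$.
Proposition~\ref{P:forms} gives $\Lambda_v((w_j))=\prod_j\int w_j\,dm^j_0$, which
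completes the induction.

Hence $M_v=\bigotimes_jm^j_0(v^j)$. The factors are determined by the $\bar P^j$,
and the law of $V$ is determined by $x$. As $N$ is arbitrary, this proves (a).

\paragraph{Regularity and ergodicity.}
Let $A\in\bigcap_t\sigma(x,Y_{\le t})$. Reweight the solution by the density
$h=1+\mathbf 1_A-\Pr(A\mid x)$. Since $h$ is measurable with respect to every
past, \eqref{E:model} is preserved. Let $f$ be a bounded function of
$(x,Y^j_{\le N})$. Iterating the $j$th margin of \eqref{E:model} gives
$\E(f\mid x,Y_{\le t})=\E(f\mid x,Y^j_{\le t})$, which tends to $\E(f\mid x)$ as
$t\to-\infty$. So $\E(hf)=\E(h\E(f\mid x))=\E f$, and the reweighted law is a
solution. By uniqueness $h=1$. Thus $Y$ is regular.

Let $\vartheta$ be the shift. For bounded $f(x,Y_{\le N})$ and bounded $g(x,Y)$,
regularity and stationarity give, as $n\to\infty$,
\[
\E(f\cdot g\circ\vartheta^n)
=\E\big(f\cdot\E(g\mid x,Y_{\le N-n})\circ\vartheta^n\big)
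=\E\big(\E(f\mid x)\cdot\E(g\mid x)\circ\vartheta^n\big)+o(1).
\]
So ergodicity and mixing pass from $x$ to $(x,Y)$. This proves (b).

\paragraph{Convergence.}
Generate the process in (c) by \eqref{E:innov}, and set $U_t=0$ for $t\le0$. Each
$(x,Y^j)$ has law $P^j$, so the shifted laws of $(x,Y,U)$ are tight. Fix $t$. For
all large shifts, $(x,Y^j_{\le t},U^j_t)$ has the law given by $\bar P^j$. So the
margins and the identity $Y^j_t=(F^j_t)^{-1}(U^j_t)$ pass to any weak limit. For
bounded continuous $f$ and $g$, and all large shifts,
\[
\E\big(f(x,Y_{<t})g(U_t)\big)=\E\Big(f(x,Y_{<t})\int g\,dC_t\Big).
\]
This identity also passes to the limit, because the law of $x$ is fixed and
$\int g\,dC_t$ can be approximated in $L^1$ by bounded continuous functions of
$x$. Every weak limit is therefore a solution, and (c) follows from (a). \qed

\section{Proof of Theorem \ref{T:nec}}\label{A:nec}

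We give each component a hidden phase. Each phase forgets its past, but the
product of the phases does not. We then make the phases observable.

\subsection{Choice of the phases}

\begin{lemma}\label{L:phases}
Suppose $\gamma_*=0$. There are closed subgroups $G_1,\dots,G_K$ of $\T$, step
functions $\phi^j_k:[0,1]\to G_j$, and events $B_k\in\sigma(x_{<0})$ of positive
probability, $k\ge1$, with the following properties. Here
$\Phi_k(u)=\prod_j\phi^j_k(u^j)$.
\begin{enumerate}
\item[(i)] The group $G=G_1\cdots G_K$ is non-trivial, and each $G_j$ lies in the
product of the others.
\item[(ii)] $\sum_k\sup_{B_k}|1-\int\Phi_k\,dC_0|<\infty$.
\item[(iii)] $\sum_k\Var\chi(\phi^j_k)=\infty$ for every non-trivial character
$\chi$ of $G_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the margins are uniform, the infimum in \eqref{E:gap} may be restricted to
a countable family of tuples of step functions that does not depend on $C$. So
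for each $m\ge1$ there is one tuple, with $a_m=\max_j\Var\phi^j>0$, whose product
has variance at most $2^{-m}a_m$ under $C_0$ on an event of positive probability.
List this tuple and this event $\lceil1/a_m\rceil$ times, for $m=1,2,\dots$ in
turn. The resulting sequence satisfies
\begin{equation}\label{E:sums}
\sum_k\sup_{B_k}\Var_{C_0}\Phi_k<\infty,\qquad
\sum_k\sum_j\Var\phi^j_k=\infty .
\end{equation}

For $\T$-valued variables, $\sd(\xi\xi')\le\sd\xi+\sd\xi'$, as one sees by
comparison with an independent copy of the pair. Hence, as in Yor (1992), the
integers $p$ with $\sum_k\Var((\phi^j_k)^p)<\infty$ form a subgroup $p_j\Z$, with
$p_j\ge0$. By \eqref{E:sums}, some $p_j\ne1$. Put $G_j=\{z\in\T:z^{p_j}=1\}$.

If $p_j\ge1$, rotate $\phi^j_k$ so that $\E(\phi^j_k)^{p_j}\ge0$, and round it to
the nearest point of $G_j$. The mean square rounding error is at most
$\E|(\phi^j_k)^{p_j}-1|^2\le2\Var((\phi^j_k)^{p_j})$, which is summable in $k$.
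So \eqref{E:sums} and the subgroups $p_j\Z$ are unchanged, and (iii) holds.

The product of the $G_l$ with $l\ne j$ is either $\T$ or finite. If it has finite
order $q$, then $(\phi^j_k)^q=\Phi_k^q$ has summable variances, so $q\in p_j\Z$.
This gives (i).

If $G=\T$, shrink $B_k$ so that the phase of $\int\Phi_k\,dC_0$ is within
$2^{-k}$ of a constant $g_k$. If $G$ is finite, shrink $B_k$ so that a most
likely value $g_k$ of $\Phi_k$ is constant. In that case $\Pr(\Phi_k\ne g_k)$ is
at most a fixed multiple of $\Var\Phi_k$. In either case write $g_k$ as a product
of elements of the $G_j$, and divide the $\phi^j_k$ by them. Now (ii) follows
from \eqref{E:sums}.
\end{proof}

\subsection{The hidden process}

Given $x$, let the $U_t$ be independent with laws $C_t$. We define a forest in
which each node $a$ has a level $k(a)\ge1$, a time $\tau(a)$, and a parent $a^-$
of level $k(a)+1$ and earlier time.

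In case (a), the absence of atoms allows us to shrink the $B_k$ so that they are
disjoint and still have positive probability. The nodes of level $k$ are the
times $t$ at which the shifted covariate path lies in $B_k$, and $\tau(t)=t$. The
parent of such a node is the last earlier node of level $k+1$, which exists by
ergodicity.

In case (b), the nodes are the pairs $(s,k)$ with $s\in\Z$ and $k\ge1$. The node
$(s,k)$ has level $k$, time $s-2^k$ and parent $(s,k+1)$.

In both cases, the ancestral lines of nodes in different trees have at most one
time in common. By (ii), the product $R_a=\prod_b\Phi_{k(b)}(U_{\tau(b)})$ over
$a$ and its ancestors converges in $L^2$ given $x$. It takes values in $G$, and
$R_b\to1$ in $L^2$ along the ancestors $b$ of any node.

Fix $\zeta\in G$. Given $(x,U)$, consider the equations
\begin{equation}\label{E:hidden}
Z^j_a=\phi^j_{k(a)}(U^j_{\tau(a)})\,Z^j_{a^-},\qquad
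\prod_jZ^j_a=\zeta R_a,\qquad Z^j_a\in G_j .
\end{equation}
On each tree their solutions form a coset of the compact group
$\{z\in\prod_jG_j:z_1\cdots z_K=1\}$. Choose $Z$ uniformly from this coset,
independently for different trees. The construction commutes with time shifts and
has three further properties.

First, the conditional law of $(Z_a)_{\tau(a)<t}$ given $(x,U)$ involves only
$(x,U_{<t})$. Hence $U_t$ has law $C_t$ given $x$ and all variables with earlier
times.

Second, by (i) the group above projects onto each $G_j$. So $Z^j$ is uniform
among the solutions of the first equation in \eqref{E:hidden}, and the law of
$(x,U^j,Z^j)$ does not depend on $\zeta$.

Third, $(U^j,Z^j)$ is regular. To see this, fix $x$ and consider the functions
\[
g(U^j_{(m,n]})\prod_{a\in L}\chi_a(Z^j_a).
\]
Here $g$ is bounded, the $\chi_a$ are non-trivial characters of $G_j$, and $L$ is
a finite set of nodes in different trees with times at most $m$. These functions
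span a dense subspace of $L^2$. Condition one of them on the variables with times
at most $r<m$. If $L$ is empty, the result is constant. Otherwise fix $a\in L$
and expand \eqref{E:hidden} back to time $r$. The conditional expectation has
modulus at most $\|g\|_\infty\prod_b|\E\chi_a(\phi^j_{k(b)})|$. The product is
over those ancestors $b$ of $a$ with $\tau(b)>r$ whose time is not used by the
other lines. Only finitely many ancestors share a time, so the product tends to
$0$ as $r\to-\infty$, by (iii). This proves regularity.

\subsection{The observed process}

\paragraph{Case (b).}
Let $S^j_t$ be the family of all $Z^j_a$ with $\tau(a)<t$, indexed relative to
$t$. Then $S^j_{t+1}$ is a function of $(U^j_t,S^j_t)$. Choose a real-valued
Borel injection $\iota(u,s)$ that is strictly increasing in $u$. For example,
interleave the binary digits of $u$ with those of a Borel code for $s$, and read
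the result in base three. Put $Y^j_t=\iota(U^j_t,S^j_t)$.

Each $Y^j$ is a stationary regular Markov chain whose law does not depend on
$\zeta$. Given the past, $Y^j_t$ is an increasing function of $U^j_t$, and this
function is determined by $Y^j_{t-1}$. So \eqref{E:model} holds. Finally, $Z$ is
a function of $Y$, and $\prod_jZ^j_b\to\zeta$ in probability along ancestral
lines. Different values of $\zeta$ therefore give different stationary solutions.

\paragraph{Case (a).}
Let $q(u;\lambda)$ be the Poisson quantile function. As $\lambda\to\infty$,
$(q(u;\lambda)-\lambda)/\sqrt\lambda$ tends to the standard normal quantile of
$u$. Since $\phi^j_k$ is a step function, there are a large number $L_k$ and
decoding maps $\hat c_k$ and $\hat\phi^j_k$ on the counts, the latter with values
in $G_j$, such that
\begin{equation}\label{E:decode}
\hat c_k\big(q(u;cL_k)\big)=c,\qquad
\hat\phi^j_k\big(q(u;cL_k)\big)=\phi^j_k(u),\qquad c=1,\dots,k,
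\end{equation}
for all $u$ outside a set of measure $2^{-k}$. Divide $\T$ into $k$ equal arcs,
and let $c_k(z)\in\{1,\dots,k\}$ label the arc containing $z$.

Fix $j$. Call a node \emph{good} if \eqref{E:decode} holds at that node and at
all its ancestors, with $u$ the value of $U^j$ there. By Borel--Cantelli, every
node has a good ancestor. Put $W^j_t=Z^j_t$ at good nodes. At every node $t$, of
level $k$ say, require
\begin{equation}\label{E:poisson}
Y^j_t=q\big(U^j_t;\,c_k(W^j_{t^-})L_k\big),\qquad
W^j_t=\hat\phi^j_k(Y^j_t)\,W^j_{t^-}.
\end{equation}
This agrees with \eqref{E:hidden} at good nodes and defines $W^j$ recursively at
the others. At times that are not nodes, put $Y^j_t=q(U^j_t;1)$.

The variable $Y^j_t$ is a function of $x$ and of $(U^j,Z^j)$ up to time $t$. So
$Y^j$ is stationary and regular, and the law of $(x,Y^j)$ does not depend on
$\zeta$.

Moreover, $W^j_t$ is a function of $(x_{<t},Y^j_{\le t})$. For each sufficiently
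remote ancestor $s$ of $t$, the count $Y^j_s$ locates $W^j_{s^-}$ in an arc of
length $2\pi/k(s)$. The counts between $s$ and $t$ determine $W^j_t/W^j_{s^-}$.
Letting $s$ recede recovers $W^j_t$.

The Poisson mean in \eqref{E:poisson} is therefore a function of
$(x_{<t},Y^j_{<t})$, and \eqref{E:model} holds with Poisson margins. Along the
ancestors of the last node before time $0$, we have $\prod_jW^j_s\to\zeta$ in
probability. So again different values of $\zeta$ give different stationary
solutions.

In both cases $G$ has at least two elements. The average of two different
stationary solutions is a stationary solution that is not ergodic. \qed

\section{Proof of Proposition \ref{P:fam}}\label{A:fam}

(a) The independence copula has gap one, by Lemma~\ref{L:corr}. Variances under
$C$ are at least $\epsilon$ times those under independence, and the denominator
in \eqref{E:gap} is the same for all copulas.

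(b) For $\rho>0$ put $g(u)=(1-e^{-\rho u})/(1-e^{-\rho})$. Frank's copula is
\[
\sum_{m\ge1}\frac{(1-e^{-\rho})^m}{m\rho}\prod_jg(u^j)^m .
\]
Every term is the distribution function of a positive measure, and the first has
density at least $e^{-K\rho}$. Apply (a). Negative $\rho$, for $K=2$, follows by
reflecting one coordinate. As $|\rho|\to\infty$, the correlation of $U^1$ and
$U^2$ tends to $\pm1$, so the gap tends to zero by Lemma~\ref{L:corr}.

(c) Let $X$ be the underlying Gaussian vector. The functions
$e^{\mathrm i\epsilon a_jX_j}$, with $\epsilon\to0$, give
$\gamma\le a^\top Ra/\max_ja_j^2$. Take for $a$ a null vector of $R$, or the
$j$th column of $R^{-1}$, to obtain the upper bounds. For invertible $R$, the
maximal correlation of $X_j$ with the other coordinates is the multiple
correlation (Gebelein, 1941). Its square is $1-1/(R^{-1})_{jj}$, so
Lemma~\ref{L:corr} gives the lower bound.

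(d) Let $\Theta$ be a gamma variable with shape $a$. For the Student copula,
$U^j$ is a monotone function of $X_j/\sqrt\Theta$, with $X$ Gaussian. For the
Clayton copula, it is a monotone function of $X_j/\Theta$, with the $X_j$
independent standard exponentials. In both cases $X$ is independent of $\Theta$,
and the copula of $U$ given $\Theta$ has a gap $\gamma'>0$. Hence
\[
\Var\prod_l\phi^l\ge\gamma'\,\E\Var(\phi^j\mid\Theta)
\ge\gamma'\big(1-r(\Theta,U^j)^2\big)\Var\phi^j .
\]
Apart from an independent sign, $U^j$ carries the same information as
$\Gamma/\Theta$, where $\Gamma$ is gamma with shape $b=1/2$ or $b=1$. Consider
the reversible chain that redraws $\Theta$ given $\Gamma/\Theta$. Its transition
operator $P$ has norm $r(\Theta,U^j)^2$ on centred functions. One step is
\[
1/\Theta'=(1+\Gamma/\Theta)/\Gamma',
\]
where $\Gamma'$ is an independent gamma variable with shape $a+b$. Since
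$\E\log\Gamma<\E\log\Gamma'$, we have $c=\E(\Gamma/\Gamma')^s<1$ for some
$0<s<\min(1,a/2)$. Run two copies of the chain with the same $\Gamma$ and
$\Gamma'$. This gives $\|P^nf-\E f\|_2=O(c^n)$ for every bounded $f$ that is
$s$-H\"older in $1/\Theta$. Such functions are dense in $L^2$, so the spectral
theorem gives $r(\Theta,U^j)^2\le c<1$.

(e) After reflecting coordinates if necessary, the bivariate margin $C'$
satisfies $C'(s,s)/s\to1$ as $s\to0$. Use $1-2\cdot\mathbf 1_{[0,s]}$ in these
two coordinates and $1$ in the others. The ratio in \eqref{E:gap} is at most
$2(s-C'(s,s))/(s(1-s))$, which tends to zero. \qed

\end{document}
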